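\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\nt}{\mathord{\sim}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Pfin}{\mathcal{P}(\Nset)/\mathrm{fin}}
\newcommand{\ax}[1]{\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}[property]{Lemma}
\newtheorem{corollary}[property]{Corollary}

\title{Asymmetry of logical independence in Bayesian algebras; a sharp bound and an obstruction to countable unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
$[x]y=y\;\not\Rightarrow\;[y]x=x$
\ --- \
\emph{Indifference is not always returned.}
\end{center}

\begin{abstract}
In Dambreville's Bayesian algebras, a conditional operator $[x]y$ represents conditional probability, and $y$ is called logically independent of $x$ when $[x]y=y$.
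This paper determines how symmetric the resulting notion of dependence can be.
Dependence is measured by $\delta(x,y)=P(x)P(y\oplus[x]y)\in[0,1/4]$, where $\oplus$ is the symmetric difference.
As soon as three disjoint events have positive probability, the supremum of $|\delta(x,y)-\delta(y,x)|$ is at least $1/8$, and this constant is attained.
If independence is moreover required to be a symmetric relation, the supremum takes the worst possible value, $1/4$.
The optimal trade-off between these two cases is found exactly.
In the second part, it is proved that independence is never symmetric in a $\sigma$-complete Bayesian algebra with more than four elements.
Whether some Bayesian operator on $\Pfin$ has symmetric independence is shown to be independent of ZFC.
\end{abstract}

\section{Introduction}
Lewis~\cite{lewis} showed that, outside trivial cases, no operation on events represents conditional probability for all distributions at once.
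Dambreville~\cite{d11} gets around this by enlarging the space of events.
He embeds any Boolean algebra in a Boolean algebra $(E,\cap,\cup,\nt,\emptyset,\Omega)$ carrying an operator $[\;]$ such that, for all $x,y\in E$:
\begin{description}
\item[Bool:] $z\mapsto[x]z$ is a Boolean endomorphism of $E$,\footnote{The word used in~\cite{d11} is ``automorphism''. Since $[x]\nt x=\emptyset$ for $x\ne\emptyset$, it has to be read as ``endomorphism'', which is what is constructed there.}
\item[Def:] if $\emptyset\ne x\subset y$, then $[x]y=\Omega$,
\item[Inf:] $x\cap[x]y=x\cap y$,
\item[Ind:] $[x][x]y=[\nt x][x]y=[x]y$.
\end{description}
Such a structure is a \emph{Bayesian algebra}. If only the first three axioms are assumed, we speak of a \emph{conditional algebra}.
By the main theorem of~\cite{d11}, every finitely additive probability on the initial algebra extends to a \emph{Bayesian probability} on $E$, that is, to a finitely additive probability with
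\begin{equation}\label{eq:bayes}
P(x\cap y)=P(x)P([x]y)\quad\mbox{for all }x,y\in E.
\end{equation}
We call a probability \emph{non-degenerate} if it is positive on three pairwise disjoint events.

The event $y$ is \emph{(logically) independent} of $x$ when $[x]y=y$.
It is remarked in~\cite{d11} that this relation, unlike its probabilistic model, need not be symmetric.
The earlier versions of the theory~\cite{d04,d07} did postulate
\begin{description}
\item[Sym:] $[x]y=y$ implies $[y]x=x$,
\end{description}
and \ax{Ind} descends from a weakening of this postulate.
An algebra satisfying \ax{Sym} will be called \emph{symmetric}.
Our question is \emph{how much of the symmetry of probability can be restored to the extension theorem.}

In probability, even the degree of dependence is symmetric, because
\[
P(x)\bigl(P(y|x)-P(y)\bigr)=P(x\cap y)-P(x)P(y)=\cov(x,y).
\]
Comparing the events $[x]y$ and $y$, instead of their probabilities, gives the \emph{logical dependence} of $y$ on $x$:
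\[
\delta(x,y)=P(x)\,P(y\oplus[x]y),
\]
where $\oplus$ is the symmetric difference.
This number lies between $|\cov(x,y)|$ and $1/4$.
In a Bayesian algebra, and for $P(x)=1/2$, the number $4\delta(x,y)$ is the probability that switching the hypothesis from $x$ to $\nt x$ changes the truth value of $y$.
It is thus an influence in the sense of~\cite{benor}.
There are two defects of symmetry to consider:
\[
\alpha(P)=\sup_{[x]y=y}\delta(y,x)
\qquad\mbox{and}\qquad
\beta(P)=\sup_{x,y}\bigl|\delta(x,y)-\delta(y,x)\bigr|.
\]
The first measures the failure of \ax{Sym}, and the second the asymmetry over all pairs.
Clearly $0\le\alpha\le\beta\le1/4$.
The main theorem gives the exact trade-off between them.

\begin{theorem}[Sharp asymmetry bound]\label{th:main}\leavevmode
\begin{enumerate}[(a)]
\item Every non-degenerate Bayesian probability $P$ on a conditional algebra satisfies
\[
\alpha(P)+\beta(P)\ge\tfrac14 .
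\]
In particular $\beta(P)\ge1/8$, and $\beta(P)=1/4$ if the algebra is symmetric.
\item Every Boolean algebra $B$ embeds in a Bayesian algebra $E$, of cardinality at most $\max\{\mathrm{card}(B),\aleph_0\}$, with the following property.
For every probability $\Pi$ on $B$ and every $t\in[0,1/8]$, there is a Bayesian probability $P$ on $E$ which extends $\Pi$ and satisfies
\[
\alpha(P)\le t\qquad\mbox{and}\qquad\beta(P)\le\tfrac14-t .
\]
Both inequalities are equalities if $\Pi$ is non-degenerate.
\end{enumerate}
\end{theorem}

The optimum $\beta=1/8$ is reached by the product rule on which~\cite{d11} is based.
Any reduction of $\alpha$ below $1/8$ raises $\beta$ by at least the same amount, and imposing \ax{Sym} makes $\beta$ as large as it can be.

Another improvement, proposed in the conclusion of~\cite{d11}, is to pass to measurable spaces.
The second theorem shows that it cannot be combined with symmetry.
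An algebra is \emph{$\sigma$-complete} if every countable family has a supremum. No continuity is assumed of $[\;]$ or of $P$.

\begin{theorem}[Symmetry and countable unions]\label{th:sigma}\leavevmode
\begin{enumerate}[(a)]
\item A $\sigma$-complete symmetric conditional algebra has at most four elements.
\item Every non-degenerate Bayesian probability on a $\sigma$-complete Bayesian algebra satisfies $\alpha(P)\ge1/112$.
\item The Boolean algebra $\Pfin$ can be made a symmetric Bayesian algebra if the continuum hypothesis holds, and cannot if all its automorphisms are trivial.
If ZFC is consistent, it therefore does not decide the question.
\end{enumerate}
\end{theorem}
The constant $1/112$ is not claimed to be optimal.

\paragraph{Earlier triviality results.}
Apart from the convention for the empty antecedent, conditional algebras are models of van Fraassen's logic CE, which he showed to be compatible with~(\ref{eq:bayes})~\cite{vf}.
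Bacon~\cite{bacon} gives further models.
In the other direction, Stalnaker~\cite{stalnaker} showed that his own conditional logic, which has an axiom relating different antecedents, trivializes~(\ref{eq:bayes}); see~\cite{hh,bacon} for refinements.
Hall~\cite{hall} showed that non-trivial models have no atoms.

These results restrict the logic, the family of distributions or the size of the space.
Theorem~\ref{th:main}(a) applies to the models that survive them, since it uses one distribution and no axiom relating different antecedents.
To our knowledge, no lower bound on the asymmetry of dependence was known.
Theorem~\ref{th:sigma}(a) is a triviality result which involves no probability at all.
The consistency of \ax{Sym} itself is already argued in~\cite{d04}. We build a symmetric algebra below only as a tool.

\medskip
Section~\ref{sec:main} proves theorem~\ref{th:main}.
Section~\ref{sec:sigma} proves theorem~\ref{th:sigma} and draws a consequence for Deterministic Bayesian Logic.
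Remaining questions are gathered in section~\ref{sec:concl}.

\section{Proof of the main theorem}\label{sec:main}
Elementary facts are collected in section~\ref{sec:basic}.
The lower bound is the subject of section~\ref{sec:lower}, and the extensions which attain it are built in section~\ref{sec:constr}.
Section~\ref{sec:end} puts the two together.

\paragraph{Conventions.}
\begin{itemize}
\item Probabilities are real-valued and finitely additive.
\item An event is \emph{proper} if it differs from $\emptyset$ and $\Omega$.
\item Independence always means logical independence. Events of covariance zero are called \emph{uncorrelated}.
\end{itemize}

\subsection{Basic notions}\label{sec:basic}
\begin{property}\label{pr:alg}
In a conditional algebra, $[x]y=[x](x\cap y)=[x][x]y$ for $x\neq\emptyset$.
In a Bayesian algebra, $[\emptyset]y=[\Omega]y=y$.
Every symmetric conditional algebra is Bayesian.
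\end{property}
\begin{proof}
The first equality follows from \ax{Bool} and $[x]x=\Omega$.
Applying it to $[x]y$ and using \ax{Inf} gives the second.
Next, $[\Omega]y=y$ by \ax{Inf}, so that $[\emptyset]y=y$ under \ax{Ind}.
Under \ax{Sym},
\[
[x]y=y\iff[y]x=x\iff[y]\nt x=\nt x\iff[\nt x]y=y .
\]
Hence $[\emptyset]$ is the identity, every $[x]$ is idempotent, and \ax{Ind} holds.
\end{proof}

\begin{property}[dependence]\label{pr:dep}
Let $P$ be a Bayesian probability on a conditional algebra. For all $x,y,z$:
\begin{enumerate}[(a)]
\item $[x]y$ is uncorrelated with $x$ and with $\nt x$,
\item $|\cov(x,y)|\le\delta(x,y)\le P(x)P(\nt x)\le1/4$,
\item $\delta(x,\nt y)=\delta(x,y)$, \ $\delta(x,y\oplus z)\le\delta(x,y)+\delta(x,z)$, \ and $\delta(x,z)\le2P(z)$.
\end{enumerate}
\end{property}
\begin{proof}
Item (a) is~(\ref{eq:bayes}) combined with \ax{Inf}.
For (b), observe that $\cov(x,y)=P(x)\bigl(P([x]y)-P(y)\bigr)$, and that $y\oplus[x]y\subset\nt x$ by \ax{Inf}.
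For (c), the mapping $y\mapsto y\oplus[x]y$ preserves $\oplus$ and sends $\Omega$ to $\emptyset$.
Moreover $\delta(x,z)\le P(x)P(z)+P(x\cap z)$.
\end{proof}

In a Bayesian algebra, $\delta$ stays close to the symmetric quantity
\[
S(x,y)=P(x\cap y)P(\nt x\cap\nt y)+P(x\cap\nt y)P(\nt x\cap y),
\]
which is unchanged when either argument is complemented.

\begin{property}\label{pr:S}
Let $P$ be a Bayesian probability on a Bayesian algebra. Then
\[
\delta(x,y)=\delta(\nt x,y)=P(x)P(\nt x)P([x]y\oplus[\nt x]y)
\]
and $|\delta(x,y)-S(x,y)|\le1/8$.
\end{property}
\begin{proof}
Let $d=[x]y\oplus[\nt x]y$.
Then $y\oplus[x]y=\nt x\cap d$ by \ax{Inf}, and $d=[\nt x]d$ by \ax{Ind}.
The formula follows from property~\ref{pr:dep}(a).
With $p=P([x]y)$ and $q=P([\nt x]y)$, one has
\[
P(d)=p(1-q)+(1-p)q-2\cov([x]y,[\nt x]y).
\]
Multiplying by $P(x)P(\nt x)$ and using~(\ref{eq:bayes}) gives
\[
\delta(x,y)=S(x,y)-2P(x)P(\nt x)\cov([x]y,[\nt x]y).
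\]
The covariance of two events has modulus at most $1/4$, whence the bound.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
In this section, $P$ is a non-degenerate Bayesian probability on a conditional algebra.
The first lemma is a finitely additive form of the absence of atoms~\cite{hall}.

\begin{lemma}[fine partitions]\label{lem:fine}
For every $\varepsilon>0$, there is a finite partition of $\Omega$ into events of probability less than $\varepsilon$.
\end{lemma}
\begin{proof}
Let $a_1,a_2,a_3$ be a partition into events of positive probability, and let $r_i=P(a_i)/P(\nt a_i)$.
For $i\ne j$, the inequality $P(a_i)+P(a_j)<1$ gives $r_ir_j<1$.
Let $\Lambda<1$ be the largest of these products.
Define
\[
e(i_0)=a_{i_0},\qquad e(i_0,\dots,i_n)=a_{i_0}\cap[\nt a_{i_0}]\,e(i_1,\dots,i_n).
\]
For fixed $n$, these events are disjoint and cover $\Omega$, by \ax{Bool} and induction.
Property~\ref{pr:dep}(a) and~(\ref{eq:bayes}) give
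\[
P\bigl(e(i_0,\dots,i_n)\bigr)=r_{i_0}\,P\bigl(\nt a_{i_0}\cap e(i_1,\dots,i_n)\bigr).
\]
This is $0$ if $i_0=i_1$, and $r_{i_0}P(e(i_1,\dots,i_n))$ otherwise.
For $n=2m$, every event of the family thus has probability at most $\Lambda^m$.
\end{proof}

The next lemma produces an event which is independent of one hypothesis $u$, while a second hypothesis $v$ reverses it on nearly all of $\nt v$.
This is possible even when $v$ is very close to $\nt u$.

\begin{lemma}[Main lemma]\label{lem:main}
Let $a,b,c$ be a partition of $\Omega$ into events of positive probability.
Set $u=\nt a$, $v=\nt b$ and $\lambda=\frac{P(a)P(b)}{P(u)P(v)}<1$.
Define
\[
y_0=\emptyset,\qquad y_{n+1}=[u]\bigl(b\oplus[v]y_n\bigr).
\]
Then $[u]y_n=y_n$ and $\delta(v,y_n)=P(b)P(v)(1-\lambda^n)$ for all $n$.
\end{lemma}
\begin{proof}
The first assertion follows from property~\ref{pr:alg}.
Let $d_n=y_n\oplus y_{n+1}$. By \ax{Bool},
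\[
d_0=[u]b,\qquad d_{n+1}=[u][v]d_n,\qquad [u]d_n=d_n.
\]
Since $c\subset u\cap v$, axiom \ax{Inf} gives $c\cap d_{n+1}=c\cap d_n$ and $c\cap d_0=c\cap b=\emptyset$.
Hence $u\cap d_n=b\cap d_n$ and $v\cap d_n=a\cap d_n$.

Let $m_n=P(b\cap d_n)$. As $b\subset u$, \ax{Inf} gives $m_0=P(b)$ and $m_{n+1}=P(b\cap[v]d_n)$.
The event $d_n$ is uncorrelated with $u$, so that $P(a\cap d_n)=m_nP(a)/P(u)$.
The event $[v]d_n$ is uncorrelated with $b$, so that
\[
m_{n+1}=P(b)\,\frac{P(v\cap d_n)}{P(v)}=P(b)\,\frac{P(a\cap d_n)}{P(v)}=\lambda m_n .
\]
Thus $m_n=\lambda^nP(b)$.

Finally, \ax{Inf} gives $b\cap y_{n+1}=b\setminus[v]y_n$, and therefore $b\cap d_n=b\setminus(y_n\oplus[v]y_n)$.
Since $y_n\oplus[v]y_n\subset b$, this event has probability $P(b)-m_n=P(b)(1-\lambda^n)$.
\end{proof}

\begin{property}[lower bound]\label{pr:lower}
$\alpha(P)+\beta(P)\ge1/4$.
\end{property}
\begin{proof}
Let $0<\varepsilon<1/2$, and list the pieces of a partition given by lemma~\ref{lem:fine}.
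Let $c$ be the first piece at which the cumulated probability exceeds $1/2$.
Let $b$ be the union of the earlier pieces, and $a$ that of the later ones.
Then $0<P(c)<\varepsilon$, while $P(a)$ and $P(b)$ lie in $(1/2-\varepsilon,1/2]$.

Take $u,v,y_n$ as in lemma~\ref{lem:main}.
Since $v=\nt u\oplus c$ and $[u]y_n=y_n$, property~\ref{pr:dep}(c) gives
\[
\delta(y_n,v)\le\delta(y_n,u)+2P(c)\le\alpha(P)+2\varepsilon .
\]
Consequently
\[
\beta(P)\ge\delta(v,y_n)-\delta(y_n,v)\ge\bigl(\tfrac14-\varepsilon^2\bigr)(1-\lambda^n)-\alpha(P)-2\varepsilon .
\]
Let $n\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\subsection{Optimal extensions}\label{sec:constr}
\subsubsection{Partial algebras}\label{sec:partial}
We start from a finite algebra with at least four elements.
The method of adjoining conditionals by means of pairs of points is that of~\cite{d11}.
We keep, in addition, a record of the hypothesis from which each new event is independent.
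The construction has a \emph{plain} version, used for theorem~\ref{th:main}, and a \emph{symmetric} version, used in section~\ref{sec:sigma}.

Stage $n$ consists of a finite set $W_n$, its power set $E_n$, and, for each proper $x\in E_n$, a subalgebra $C_n(x)=C_n(\nt x)$ of $E_n$ such that
\begin{equation}\label{eq:meet}
\mbox{every non-empty member of $C_n(x)$ meets both $x$ and $\nt x$.}
\end{equation}
The members of $C_n(x)$ are the events declared so far to be independent of $x$.
Each proper $x$ also receives, when it is created, a subalgebra $K(x)=K(\nt x)$ which never changes afterwards.

\paragraph{Initial construction.}
$E_0$ is the given algebra, and $C_0(x)=K(x)=\{\emptyset,\Omega\}$ for all proper $x\in E_0$.

\paragraph{Inductive construction.}
A proper event $b=b_n\in E_n$ is chosen. Step $n$ is then called a \emph{visit} of $b$, and also of $\nt b$.
\begin{itemize}
\item $W_{n+1}$ is the set of pairs $(\omega,\upsilon)$ of points lying in the same atom of $C_n(b)$, exactly one of which belongs to $b$.
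\item By~(\ref{eq:meet}), the first projection $W_{n+1}\to W_n$ is onto. Each $x\in E_n$ is identified with its inverse image, so that $E_n\subset E_{n+1}$.
\item The transposition $T(\omega,\upsilon)=(\upsilon,\omega)$ exchanges $b$ and $\nt b$. The algebra $C_{n+1}(b)=C_{n+1}(\nt b)$ consists of the $T$-invariant sets. For the other proper $x\in E_n$, set $C_{n+1}(x)=C_n(x)$.
\item For $x\in E_{n+1}\setminus E_n$, set $K(x)=\{\emptyset,b,\nt b,\Omega\}$ if $x$ is $T$-invariant, and $K(x)=\{\emptyset,\Omega\}$ otherwise. Set $C_{n+1}(x)=\{\emptyset,\Omega\}$ in the plain version, and $C_{n+1}(x)=K(x)$ in the symmetric version.
\end{itemize}
A non-empty $T$-invariant set meets both $b$ and $\nt b$, so that~(\ref{eq:meet}) is preserved in both versions.
An event of $E_n$ is $T$-invariant exactly when it separates no pair of $W_{n+1}$.
By~(\ref{eq:meet}), this means that it is a union of atoms of $C_n(b)$. Thus
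\begin{equation}\label{eq:old}
C_{n+1}(b)\cap E_n=C_n(b).
\end{equation}

The $b_n$ are chosen in rounds, each round running through all the proper events which exist at its start.
Every proper event of $E=\bigcup_nE_n$ is then chosen infinitely often.
Let $C(x)$ be the increasing union of the $C_n(x)$.

\paragraph{Properties.}
Let $x$ be proper and $y\in E$.
Take $n$ with $b_n=x$ and $y\in E_n$.
The event
\begin{equation}\label{eq:cond}
[x]y=(x\cap y)\cup T(x\cap y)\in E_{n+1}
\end{equation}
belongs to $C(x)$ and agrees with $y$ on $x$.
It is the only such event, by~(\ref{eq:meet}) applied to the symmetric difference of two of them.
In particular it does not depend on $n$.
Set also $[\emptyset]y=[\Omega]y=y$.

\begin{property}[algebraic extension]\label{pr:ext}
$E$ is a countable Bayesian algebra. For proper $x,y$:
\begin{itemize}
\item in the plain version, $[x]y=y$ if and only if $x\in K(y)$,
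\item in the symmetric version, $[x]y=y$ if and only if $x\in K(y)$ or $y\in K(x)$.
\end{itemize}
In particular, the symmetric version satisfies \ax{Sym}.
\end{property}
\begin{proof}
The axioms are immediate for $x\in\{\emptyset,\Omega\}$.
For proper $x$, the uniqueness just noted gives \ax{Bool}, \ax{Def} and \ax{Inf}, and shows that $[x]y=y$ exactly when $y\in C(x)$.
Then \ax{Ind} follows from $C(x)=C(\nt x)$.

The stated conditions imply $y\in C(x)$ by construction.
Conversely, let $y\in C(x)$ be proper, and consider the first stage at which $C_m(x)$ is defined and contains $y$.
It is not stage $0$, so write $m=n+1$.
If $x\in E_n$, then step $n$ is a visit of $x$, and $y\notin E_n$ by~(\ref{eq:old}). Hence $x\in K(y)$.
If $x\notin E_n$, then the version is the symmetric one and $y\in K(x)$.

The last assertion follows, since $\emptyset$ and $\Omega$ are independent of every event and conversely.
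\end{proof}

\subsubsection{Probability extension (finite case)}
Let $\Pi$ be a strictly positive probability on $E_0$, and let $0<\theta\le1$.
Starting from $P_0=\Pi$, we define strictly positive probabilities $P_n$ on $E_n$, each extending the previous one, such that
\begin{equation}\label{eq:uncor}
\mbox{every member of $C_n(x)$ is uncorrelated with $x$, for all proper $x\in E_n$.}
\end{equation}

Assume $P_n$ is defined, and let $b=b_n$.
Let $C$ be either $C_n(b)$ or $K(b)$.
All members of $C$ are uncorrelated with $b$. For $K(b)$, the reason is that a proper $x\in K(b)$ satisfies $b\in C_n(x)$.
For $\omega\in b$ and $\upsilon\in\nt b$, set
\[
\kappa_C(\omega,\upsilon)=\frac{P_n(\omega|b)\,P_n(\upsilon|\nt b)}{P_n(k)}
\]
if $\omega$ and $\upsilon$ lie in the same atom $k$ of $C$, and $\kappa_C(\omega,\upsilon)=0$ otherwise.
Since $P_n(k|b)=P_n(k|\nt b)=P_n(k)$, the marginals of $\kappa_C$ are $P_n(\cdot|b)$ and $P_n(\cdot|\nt b)$.
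Define
\[
\kappa=
\begin{cases}
\theta\,\kappa_{C_n(b)}+(1-\theta)\,\kappa_{K(b)}&\mbox{at the first visit of }b,\\
\kappa_{C_n(b)}&\mbox{at later visits.}
\end{cases}
\]
At a first visit, $C_n(b)$ is $\{\emptyset,\Omega\}$ in the plain version and $K(b)$ in the symmetric one.
In every case, therefore, $\kappa(\omega,\upsilon)>0$ exactly when $(\omega,\upsilon)\in W_{n+1}$.
For these pairs, set
\[
P_{n+1}(\omega,\upsilon)=P_n(b)\,\kappa(\omega,\upsilon),\qquad
P_{n+1}(\upsilon,\omega)=P_n(\nt b)\,\kappa(\omega,\upsilon).
\]
The marginals of $\kappa$ show that $P_{n+1}$ extends $P_n$.
A $T$-invariant event has the same probability given $b$ as given $\nt b$, and is thus uncorrelated with $b$.
This proves~(\ref{eq:uncor}) at stage $n+1$, in both versions.

For $\theta=1$, this is the product rule of~\cite{d11}, applied within the atoms of $C_n(b)$.
The purpose of the term $\kappa_{K(b)}$ is to leave unchanged the hypothesis from which $b$ is independent.

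\begin{property}[probability extension]\label{pr:finite}
In both versions, $P=\bigcup_nP_n$ is a strictly positive Bayesian probability on $E$ which extends $\Pi$.
In the plain version,
\[
\alpha(P)\le\frac\theta8\qquad\mbox{and}\qquad\beta(P)\le\frac14-\frac\theta8 .
\]
\end{property}
\begin{proof}
Equation~(\ref{eq:bayes}) follows from \ax{Inf} and~(\ref{eq:uncor}).
Now consider the plain version.
Let $b=b_n$ and $z\in E_n$, and let $(\upsilon,\omega)\in W_{n+1}$ with $\upsilon\in\nt b$.
This pair belongs to $z$ when $\upsilon\in z$, and by~(\ref{eq:cond}) it belongs to $[b]z$ when $\omega\in z$.
Hence
\[
\delta(b,z)=P(b)P(\nt b)\;\kappa\{\mbox{exactly one of $\omega,\upsilon$ lies in $z$}\}.
\]
At the first visit, $\kappa_{C_n(b)}$ is the product of its marginals. We then obtain
\begin{equation}\label{eq:mix}
\delta(b,z)=\delta(\nt b,z)=\theta\,S(b,z)+(1-\theta)R ,
\end{equation}
where $R\in[0,1/4]$ is the contribution of $\kappa_{K(b)}$. It vanishes if $z\in K(b)$.

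Let $x,y\in E$.
If one of them is not proper, then $\delta(x,y)=\delta(y,x)=0$.
If $y\in\{x,\nt x\}$, then $\delta(x,y)=\delta(x,x)=\delta(y,x)$.
Otherwise, name them so that the first visit of $y$ comes after that of $x$.
Then~(\ref{eq:mix}) applies to $\delta(y,x)$, and properties~\ref{pr:S} and~\ref{pr:dep}(b) give
\[
|\delta(y,x)-\delta(x,y)|\le\theta\,|S(x,y)-\delta(x,y)|+(1-\theta)\,|R-\delta(x,y)|\le\frac\theta8+\frac{1-\theta}4 .
\]
This is the bound on $\beta$.

Suppose now that $x,y$ are proper and $[x]y=y$.
Then $x\in K(y)$ by property~\ref{pr:ext}.
So $y$ was created during a visit of $x$, and~(\ref{eq:mix}) applies to $\delta(y,x)$ with $R=0$.
As $x$ and $y$ are uncorrelated,
\[
\delta(y,x)=2\theta\,P(x)P(\nt x)P(y)P(\nt y)\le\theta/8 .\qedhere
\]
\end{proof}

\subsubsection{General case}
Infinite algebras, null events and the value $\theta=0$ are handled together by an ultraproduct.

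\begin{property}[extension of a Boolean algebra]\label{pr:general}
Every Boolean algebra $B$ embeds in a Bayesian algebra $E^*$ such that, for all $t\in[0,1/8]$, every probability on $B$ extends to a Bayesian probability on $E^*$ with $\alpha\le t$ and $\beta\le1/4-t$.
\end{property}
\begin{proof}
If $B$ has no proper event, take $E^*=B$.
Otherwise, let $I$ be the directed set of pairs $i=(F,m)$, where $F$ is a finite subalgebra of $B$ with at least four elements and $m\ge1$ is an integer.
Let $\mathcal U$ be an ultrafilter on $I$ containing all the sets $\{j: j\ge i\}$.
Let $E^i$ be the plain extension of $F$, and $E^*$ the ultraproduct of the $E^i$ along $\mathcal U$.
The axioms being first-order, $E^*$ is a Bayesian algebra.
Each $x\in B$ lies in $F$ for $\mathcal U$-almost all $i$, which embeds $B$ in $E^*$.

Let $\Pi$ be a probability on $B$.
For $i=(F,m)$, let $\nu_F$ be uniform on the atoms of $F$.
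Apply property~\ref{pr:finite} to $(1-\frac1m)\Pi|_F+\frac1m\nu_F$, with $\theta=\max\{8t,1/m\}$, and call the result $P^i$.
Then $P((x_i)_i)=\lim_{\mathcal U}P^i(x_i)$ is a Bayesian probability extending $\Pi$.
Its dependence function is the limit of those of the $P^i$.
Moreover, $[x]y=y$ holds in $E^*$ only if it holds in almost all coordinates.
Both bounds therefore pass to the limit.
\end{proof}

\subsection{Main theorem}\label{sec:end}
\begin{proof}[Proof of theorem~\ref{th:main}]
The inequality in (a) is property~\ref{pr:lower}.
The two consequences follow from $\alpha\le\beta\le1/4$, and from $\alpha=0$ under \ax{Sym}.

For (b), let $E$ be the closure of $B$ in $E^*$ under the Boolean operations and $[\;]$.
It has the required cardinality, and restriction to $E$ increases neither $\alpha$ nor $\beta$.
If $\Pi$ is non-degenerate, so is $P$, and (a) forces equality in both bounds.
\end{proof}

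\section{Symmetry and countable unions}\label{sec:sigma}
The axiom \ax{Ind} turns each hypothesis into an involution of the algebra.
When countable unions exist, an event may be closed under two such involutions, as in the proof of the Cantor--Bernstein theorem.
This yields events which are independent of two hypotheses at once, and these are incompatible with \ax{Sym}.

\subsection{Involutions}
In a Bayesian algebra, define for proper $x$:
\[
T_xy=(x\cap[\nt x]y)\cup(\nt x\cap[x]y).
\]
\begin{property}[involution]\label{pr:inv}
$T_x=T_{\nt x}$ is an involutive Boolean automorphism which exchanges $x$ and $\nt x$.
Its fixed points are the events independent of $x$.
If $P$ is a Bayesian probability and $y\subset\nt x$, then $P(\nt x)P(T_xy)=P(x)P(y)$.
\end{property}
\begin{proof}
$T_x$ is a Boolean endomorphism by \ax{Bool}, and $T_xx=\nt x$ by \ax{Def}.
Property~\ref{pr:alg} and \ax{Ind} give $[x]T_xy=[\nt x]y$ and $[\nt x]T_xy=[x]y$.
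Hence $T_xT_xy=y$ by \ax{Inf}.

If $[x]y=y$, then $[\nt x]y=y$ and $T_xy=y$.
If $T_xy=y$, then $y$ agrees with $[x]y$ on $\nt x$, and also on $x$ by \ax{Inf}.
Finally, $y\subset\nt x$ gives $T_xy=x\cap[\nt x]y$, and the last formula follows from property~\ref{pr:dep}(a) and~(\ref{eq:bayes}).
\end{proof}

\subsection{Triviality of $\sigma$-complete symmetric algebras}
\begin{lemma}[obstruction]\label{lem:obs}
Let $a,b,c$ be a partition of $\Omega$ into non-empty events of a Bayesian algebra.
Assume that some $y$ is independent of $a$ and of $b$, and satisfies $y\cap c=T_ca$.
Then $y$ is not independent of $c$, and the algebra is not symmetric.
\end{lemma}
\begin{proof}
The event $y=T_by$ contains $T_b(y\cap c)$, which is a non-empty part of $b$.
If $T_cy=y$, then $y\cap\nt c=T_c(y\cap c)=a$, so that $y$ misses $b$. This is a contradiction.

Under \ax{Sym}, however, $[y]a=a$ and $[y]b=b$. Then $[y]c=c$ by \ax{Bool}, and $[c]y=y$ by \ax{Sym} again.
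\end{proof}

\begin{proof}[Proof of theorem~\ref{th:sigma}(a)]
The algebra is Bayesian by property~\ref{pr:alg}.
If it has more than four elements, it has a partition $a,b,c$ into non-empty events.
Let $z=T_ca\subset c$, and let $y$ be the supremum of the events $gz$, where $g$ ranges over the countable group generated by $T_a$ and $T_b$.
Automorphisms preserve suprema, so that $T_ay=T_by=y$.

Now $T_a$ sends $b\cup c$ to $a$, and $T_b$ sends $a\cup c$ to $b$.
Every non-empty alternating word in $T_a,T_b$ thus sends $z$ into $a\cup b$.
Hence $y\cap c=z$, and lemma~\ref{lem:obs} contradicts \ax{Sym}.
\end{proof}

\subsection{A universal gap}
For a numerical bound, we use two overlapping hypotheses $w$ and $x$.
Their probabilities are chosen so that some event independent of both must be correlated with $w\oplus x$.

\begin{property}\label{pr:gap}
Let $P$ be a non-degenerate Bayesian probability on a $\sigma$-complete Bayesian algebra.
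There are events $w,x,y$ such that
\[
[w]y=[x]y=y\qquad\mbox{and}\qquad\delta(y,w)+\delta(y,x)\ge\tfrac1{56}.
\]
\end{property}
\begin{proof}
\emph{Preliminary remark.}
Every event $e$ has a part of any given probability $s\in[0,P(e)]$.
Indeed, repeated use of lemma~\ref{lem:fine} gives events $e'_1\subset e'_2\subset\dots\subset e''_2\subset e''_1\subset e$ with $P(e'_k)\le s\le P(e''_k)$ and $P(e''_k\setminus e'_k)<1/k$.
The supremum of the $e'_k$ lies between $e'_k$ and $e''_k$ for all $k$, and so has probability $s$.

\emph{The hypotheses.}
Take $w$ with $P(w)=1/2$.
By property~\ref{pr:inv}, the involution $U=T_w$ preserves $P$.
Take disjoint $x_1,x_2\subset w$ with $P(x_1)=1/24$ and $P(x_2)=1/7-1/24$, and set $x=x_1\cup Ux_2$. Then
\[
P(x)=\tfrac17,\qquad x\cap w=x_1,\qquad x\cap Ux=\emptyset .
\]
The involution $V=T_x$ divides by $6$ the probability of any part of $\nt x$.
Let $f=\nt(x\cup Ux)$, so that $Uf=f$ and $Vf\subset x$.

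Let $e$ be any event fixed by $U$ and $V$.
It is uncorrelated with $x$, so that $P(e\cap x)=P(e\cap Ux)=P(e)/7$.
Since $e\cap Vf=V(e\cap f)$, it follows that
\begin{equation}\label{eq:shares}
P(e\cap f)=\tfrac57P(e),\qquad
P\bigl(e\cap(x\setminus Vf)\bigr)=\bigl(\tfrac17-\tfrac5{42}\bigr)P(e)=\tfrac1{42}P(e).
\end{equation}

\emph{The event $y$.}
Let $h=f\cap Vx_1$ and $z_0=h\cup Uh\subset f$. Define $z_{k+1}=UVz_k$.
By induction, $Vz_k\subset x$ and $z_{k+1}\subset Ux\subset\nt x$.
Let $y$ be the supremum of all the $z_k$ and $Vz_k$.
This family is permuted by $V$. It is also permuted by $U$, which fixes $z_0$ and exchanges $Vz_k$ with $z_{k+1}$.
Hence $y$ is independent of $w$ and of $x$.
All the members other than $z_0$ miss $f$, so that $y\cap f=z_0$.

\emph{The covariance.}
Let $p=P(y)$ and $\gamma=\cov(y,x_1)$.
By~(\ref{eq:shares}), $2P(h)\ge P(z_0)=5p/7$.
The event $y$ contains $Vh=Vf\cap x_1$, whose probability is $P(h)/6\ge5p/84$. Therefore
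\[
\gamma=P(y\cap x_1)-\frac p{24}\ge\frac{5p}{84}-\frac p{24}=\frac p{56}.
\]
The same inclusion gives $\nt y\cap x_1\subset x\setminus Vf$. Applying~(\ref{eq:shares}) to $\nt y$,
\[
\gamma=\frac{1-p}{24}-P(\nt y\cap x_1)\ge\frac{1-p}{24}-\frac{1-p}{42}=\frac{1-p}{56}.
\]
Thus $2\gamma\ge1/56$.
As $y$ is uncorrelated with $w$ and $x$, and $w\cap x=x_1$, one has $\cov(y,w\oplus x)=-2\gamma$.
By property~\ref{pr:dep},
\[
\delta(y,w)+\delta(y,x)\ge\delta(y,w\oplus x)\ge2\gamma\ge\tfrac1{56}.\qedhere
\]
\end{proof}

One of the two terms is at least $1/112$, which proves theorem~\ref{th:sigma}(b).
The following lemma, proved in appendix~\ref{app}, transfers results between arbitrary and $\sigma$-complete algebras.

\begin{lemma}[completion]\label{lem:compl}
Let $P$ be a non-degenerate Bayesian probability on a Bayesian algebra $E$.
There is a $\sigma$-complete Bayesian algebra $M$, with a non-degenerate, strictly positive and countably additive Bayesian probability, such that every pair $(\delta(x,y),\delta(y,x))$ occurring in $M$ is a limit of such pairs occurring in $E$.
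\end{lemma}

\begin{corollary}\label{cor:compl}\leavevmode
\begin{enumerate}[(a)]
\item For every non-degenerate Bayesian probability on a Bayesian algebra and every $\varepsilon>0$, there are $x,y$ with $\delta(x,y)<\varepsilon$ and $\delta(y,x)>1/112-\varepsilon$.
\item The value $\beta=1/8$ is attained by a non-degenerate, countably additive Bayesian probability on a $\sigma$-complete Bayesian algebra.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply property~\ref{pr:gap} to $M$.
For (b), apply the lemma to a non-degenerate extension given by theorem~\ref{th:main}(b) with $t=1/8$.
Then $\beta\le1/8$ in $M$, and equality holds by theorem~\ref{th:main}(a).
\end{proof}

\subsection{The algebra $\Pfin$}
The algebra of subsets of $\Nset$ modulo finite sets is not $\sigma$-complete.
It does have the countable interpolation property: an increasing sequence lying below a decreasing one is separated from it by some element.
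It is thus a natural test of the hypothesis of theorem~\ref{th:sigma}(a).
An automorphism of $\Pfin$ is \emph{trivial} if it is induced by a bijection between cofinite subsets of $\Nset$.
We use three known facts.
\begin{itemize}
\item An ultrapower of a countably infinite structure in a countable language, along a non-principal ultrafilter on $\Nset$, is $\aleph_1$-saturated and has cardinality $2^{\aleph_0}$~\cite{ck}.
\item Under the continuum hypothesis, every $\aleph_1$-saturated atomless Boolean algebra of cardinality $2^{\aleph_0}$ is isomorphic to $\Pfin$~\cite{parov}.
\item If ZFC is consistent, it remains so with the statement that all automorphisms of $\Pfin$ are trivial~\cite{shelah}. This statement follows from the Open Colouring Axiom $\mathrm{OCA_T}$~\cite[Theorem~1]{dfv}.
\end{itemize}

\begin{proof}[Proof of theorem~\ref{th:sigma}(c)]
Let $E$ be the symmetric extension of the eight-element algebra, given by property~\ref{pr:ext}.
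It is atomless: if $x$ were an atom, so would be $\nt x=T_xx$, and $E$ would have four elements.
A non-principal ultrapower of $E$ over $\Nset$ is again an atomless symmetric Bayesian algebra.
Under the continuum hypothesis, it is isomorphic as a Boolean algebra to $\Pfin$.

Now assume that all automorphisms are trivial, and let $[\;]$ make $\Pfin$ a Bayesian algebra.
Partition $\Nset$ into infinite sets $A,B,C$, with classes $a,b,c$, and let $Z\subset C$ represent $T_ca$.
There are mappings $h_a,h_b:\Nset\to\Nset$ such that $T_a$ and $T_b$ are induced by $X\mapsto h_a^{-1}(X)$ and $X\mapsto h_b^{-1}(X)$.
Let $Y\subset\Nset$ be the least solution of the monotone equation
\[
Y=Z\cup\bigl(A\cap h_a^{-1}(Y)\bigr)\cup\bigl(B\cap h_b^{-1}(Y)\bigr),
\]
and let $y$ be its class.
Then $y\cap c=T_ca$ and $a\cap y=a\cap T_ay$.
Applying $T_a$ to the last equality gives $\nt a\cap T_ay=\nt a\cap y$.
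Hence $T_ay=y$, and likewise $T_by=y$.
By lemma~\ref{lem:obs}, the algebra is not symmetric.
\end{proof}

\subsection{Consequence for Deterministic Bayesian Logic}
In the logic DBL of~\cite{d11}, the expression $\lfloor X_1|\cdots|X_n\rfloor$ holds under a valuation when some $X_i$ takes the value $\Omega$.
The symmetry postulate of~\cite{d04} corresponds to the rule
\[
\lfloor\Gamma\,|\,[X]Y\leftrightarrow Y\rfloor\quad\mbox{implies}\quad\lfloor\Gamma\,|\,[Y]X\leftrightarrow X\rfloor .
\]
\begin{corollary}[incompleteness]
Let $p,q$ be distinct atomic propositions.
Then $\lfloor\neg(p\wedge q)\,|\,\neg(p\wedge\neg q)\,|\,p\rfloor$ is valid in every $\sigma$-complete symmetric Bayesian algebra, but is not provable in DBL with the symmetry rule.
\end{corollary}
\begin{proof}
The expression fails exactly when $p\wedge q$, $p\wedge\neg q$ and $\neg p$ all have non-empty values.
It is therefore valid in an algebra exactly when that algebra has at most four elements, and theorem~\ref{th:sigma}(a) gives the first assertion.
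The calculus is sound for symmetric Bayesian algebras, and property~\ref{pr:ext} provides one with more than four elements.
\end{proof}

Logics which are incomplete for complete algebras, or for frames, have been constructed in modal logic~\cite{litak} and in conditional logic~\cite{rw}.
In the present example, the axiom responsible had been proposed beforehand, on probabilistic grounds.

\section{Conclusion}\label{sec:concl}
The first part of this paper determined how far the Bayesian extension theorem can be improved toward symmetry.
For non-degenerate probabilities, the optimal pairs $(\alpha,\beta)$ are exactly the pairs $(t,1/4-t)$ with $0\le t\le1/8$.
All of them are reached over every non-degenerate initial probability, and dropping \ax{Ind} gains nothing.

The second part showed that countable unions exclude the symmetric end of this segment.
Any extension theorem for measurable spaces with more than four events must give up \ax{Sym}.

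One constant remains undetermined.
By theorem~\ref{th:sigma}(b) and corollary~\ref{cor:compl}(b), the infimum of $\alpha$ over non-degenerate Bayesian probabilities on $\sigma$-complete Bayesian algebras lies between $1/112$ and $1/8$.
We do not know its value, nor whether it stays positive without \ax{Ind}.

\begin{thebibliography}{99}
\small
\bibitem{bacon} A.~Bacon, Stalnaker's thesis in context, \emph{Review of Symbolic Logic} 8 (2015), 131--163.
\bibitem{benor} M.~Ben-Or and N.~Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, \emph{Proc.\ 26th FOCS} (1985), 408--416.
\bibitem{ck} C.~C.~Chang and H.~J.~Keisler, \emph{Model Theory}, 3rd ed., North-Holland, 1990.
\bibitem{d04} F.~Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
\bibitem{d07} F.~Dambreville, Deterministic modal Bayesian Logic: derive the Bayesian inference within the modal logic T, arXiv:math/0701801.
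\bibitem{d11} F.~Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
\bibitem{dfv} B.~De~Bondt, I.~Farah and A.~Vignati, Trivial isomorphisms between reduced products, arXiv:2307.06731.
\bibitem{hh} A.~H\'ajek and N.~Hall, The hypothesis of the conditional construal of conditional probability, in E.~Eells and B.~Skyrms (eds.), \emph{Probability and Conditionals}, Cambridge University Press, 1994.
\bibitem{hall} N.~Hall, Back in the CCCP, in the same volume as~\cite{hh}.
\bibitem{lewis} D.~Lewis, Probabilities of conditionals and conditional probabilities, \emph{Philosophical Review} 85 (1976), 297--315.
\bibitem{litak} T.~Litak, Modal incompleteness revisited, \emph{Studia Logica} 76 (2004), 329--342.
\bibitem{loeb} P.~A.~Loeb, Conversion from nonstandard to standard measure spaces and applications in probability theory, \emph{Trans.\ Amer.\ Math.\ Soc.} 211 (1975), 113--122.
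\bibitem{parov} I.~I.~Parovi\v{c}enko, A universal bicompact of weight $\aleph$, \emph{Soviet Math.\ Doklady} 4 (1963), 592--595.
\bibitem{rw} G.~Rosella and Y.~Weiss, Post completeness in conditional logic, arXiv:2607.21320.
\bibitem{shelah} S.~Shelah, \emph{Proper Forcing}, Lecture Notes in Mathematics 940, Springer, 1982.
\bibitem{stalnaker} R.~Stalnaker, Letter to van Fraassen, in the same volume as~\cite{vf}.
\bibitem{vf} B.~C.~van Fraassen, Probabilities of conditionals, in W.~Harper and C.~Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~I, Reidel, 1976.
\end{thebibliography}

\appendix
\small
\section{Proof of the completion lemma}\label{app}
The underlying algebra is obtained by Loeb's construction~\cite{loeb}. The operator requires a choice of representatives.

\begin{proof}[Proof of lemma~\ref{lem:compl}]
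Let $E^*$ be the ultrapower of $E$ along a non-principal ultrafilter $\mathcal U$ on $\Nset$, with the Bayesian probability $P^*((x_i)_i)=\lim_{\mathcal U}P(x_i)$.
Let $M$ be the Boolean quotient of $E^*$ by the null events, and write $\bar x$ for the class of $x$.
The induced probability $Q$ on $M$ is strictly positive and non-degenerate.

Consider an increasing sequence in $M$.
Lift it to events $e_k=(e_{k,i})_i$, $k\ge1$, which increase in each coordinate, and let $s=\sup_kP^*(e_k)$.
Let $k(i)$ be the largest $k\le i$ such that $P(e_{k,i})\le s+1/k$.
Set $e=(e_{k(i),i})_i$, with coordinate $\emptyset$ where $k(i)$ does not exist.
For each $k$, one has $k(i)\ge k$ for almost all $i$.
Hence $e\supset e_k$ and $P^*(e)\le s+1/k$, so that $P^*(e)=s$.
By strict positivity, $\bar e$ is the supremum of the sequence.
Thus $M$ is $\sigma$-complete and $Q$ is countably additive.

Choose a representative $r(\xi)\in E^*$ of each $\xi\in M$, with $r(\emptyset)=\emptyset$ and $r(\nt\xi)=\nt r(\xi)$.
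The endomorphism $[r(\xi)]$ sends null events to null events.
Indeed, it is the identity if $\xi=\emptyset$, and otherwise~(\ref{eq:bayes}) applies with $P^*(r(\xi))>0$.
One may therefore define
\[
[\xi]\bar y=\overline{[r(\xi)]y}.
\]
The axioms \ax{Bool}, \ax{Inf}, \ax{Ind} and equation~(\ref{eq:bayes}) pass to the quotient.
If $\emptyset\ne\xi\subset\bar y$, then $Q([\xi]\bar y)=1$ by~(\ref{eq:bayes}), which gives \ax{Def}.

Finally, $\delta(\xi,\eta)=\delta(r(\xi),r(\eta))$ for all $\xi,\eta\in M$.
Writing $r(\xi)=(x_i)_i$ and $r(\eta)=(y_i)_i$, the pair $(\delta(\xi,\eta),\delta(\eta,\xi))$ is the limit along $\mathcal U$ of the pairs $(\delta(x_i,y_i),\delta(y_i,x_i))$.
\end{proof}

\end{document}
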